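# The Optimal Control Frequency of Persistent Fitted Q-Iteration: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

*Persistent Fitted Q-Iteration* (PFQI; Metelli et al., 2020) uses one-step transitions to learn a policy that holds each action for $k$ steps. We determine its worst-case loss, up to constants, on deterministic Lipschitz systems, with unlimited data and a histogram or kernel regressor of width $w$. With base time step $\Delta$, the loss is
$$(k-1)\Delta+\min\{1,\sqrt{D/(k\Delta)}\},$$
where $D$ is an explicit diffusion coefficient created by the regression. For a histogram with $\Delta\le w$, ordinary FQI therefore loses a constant however fine the grid is. The best control step and the best loss are both of order $w^{1/3}$. A single system enforces this lower bound for all learning and execution persistences. We also extend the barrier to irregular trees, show that the best policy computable from PFQI's action-value functions has exponent $1/2$, and give a system on which the persistence selection index fails.

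## 1. Introduction

Applying Reinforcement Learning (RL) to a physical system requires choosing a control frequency. Frequent decisions enlarge the policy space, but they make the actions hard to tell apart (Tallec et al., 2019). Metelli et al. (2020) formalized this choice through *action persistence*, in which a system sampled with step $\Delta$ is controlled with step $h=k\Delta$. Their algorithm, PFQI, learns at any persistence $k$ from a single batch of one-step transitions.

Their analysis describes the *trade-off* with two upper bounds, one increasing and one decreasing in $k$. With regression errors of order $w$, the second bound (their Theorem 5.1) is of order $w/(k\Delta^2)$. It gives no guarantee for $\Delta\le w$ and $h\le1$, although this high-frequency regime is the one that motivates persistence. Upper bounds alone also cannot show that persistence is needed. We therefore ask: *how much can persistence gain in PFQI, and at which frequency?*

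We answer this question for deterministic Lipschitz systems and fixed averaging regressors, in the limit of a large batch. We first quantify the artificial noise that regression adds to the dynamics (Section 3). We then prove matching upper and lower bounds on the loss at every persistence, which identify the optimal control frequency (Section 4). Next, we determine what can be gained by abandoning greedy policies (Section 5) and examine persistence selection (Section 6). Earlier work and open questions are discussed in Sections 7 and 8. All proofs are in Appendix A.

**Table 1.** Worst-case loss for $w^2\le\Delta\le w$.

| Method | Histogram | Kernel |
|---|---|---|
| FQI ($k=1$) | $\Theta(1)$ | $\Theta(1)$ |
| PFQI, best persistence | $\Theta(w^{1/3})$ | $\Theta((w^2/\Delta)^{1/3})$ |
| Best read-out of PFQI's Q-functions | $\Theta(w^{1/2})$ | $\Theta((w^2/\Delta)^{1/2})$ |
| FQI on $k$-step transitions, best $k$ | $O(w^{1/2})$ | $O(w^{1/2})$ |

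## 2. Preliminaries

**Systems.** Fix a dimension $d\ge2$, a finite action set $\mathcal A$ with $|\mathcal A|\ge4$, and constants $0<L<\lambda$. The state space is the torus $\mathbb R^d/\mathbb Z^d$. Functions on it are viewed as periodic functions on $\mathbb R^d$, and $|\cdot|$ is the $\ell_1$ norm.

A *system* assigns to each action $a$ an $L$-Lipschitz velocity field $f_a$ and a 1-Lipschitz reward rate $r_a$, with $|f_a|\le1$ and $|r_a|\le1$. No regularity is required of policies. The positive constants $c,C,w_0$, and those implicit in $\asymp$, depend only on $d,|\mathcal A|,L,\lambda$.

**Persistent MDPs.** Let $0<\Delta\le1$, and let $\Phi_a$ be the time-$\Delta$ flow of $\dot x=f_a(x)$. The base Markov Decision Process (MDP) $\mathcal M$ has transition $\Phi_a$, reward $\Delta r_a$ and discount $\gamma=e^{-\lambda\Delta}$. The MDP $\mathcal M_k$ repeats each action $k$ times. Its value functions are $V_k^\pi$ and $V_k^*$, and $V^*=V_1^*$. Define
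$$(T^*Q)(x,a)=\Delta r_a(x)+\gamma\max_{a'}Q(\Phi_ax,a'),\qquad (T^\delta Q)(x,a)=\Delta r_a(x)+\gamma Q(\Phi_ax,a).$$
In any MDP, the $k$-persistent Bellman optimal operator is the $\gamma^k$-contraction $T_k^*=(T^\delta)^{k-1}T^*$ (Metelli et al., 2020, Theorem 3.1). The *loss* of a policy executed at persistence $k'$ is
$$\mathcal L(\pi,k')=\sup_x\big(V^*(x)-V^\pi_{k'}(x)\big).$$

**Regressors.** With unlimited uniformly sampled data, our regressors act separately for each action as
$$(\Pi F)(x)=\mathbb E\,F([x]+U).$$
We consider two choices, with width $w\le w_0$.

- *Histogram.* Here $1/w$ is an integer, $[x]$ rounds each coordinate down to $w\mathbb Z$, and $U$ is uniform on $[0,w)^d$. This is least squares over functions that are constant on grid cells.
- *Kernel.* Here $[x]=x$, and the coordinates of $U$ are i.i.d. with a symmetric log-concave density of variance $w^2$. Examples are Gaussian smoothing and an infinite forest of uniformly shifted grids, whose kernel is triangular.

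**PFQI.** The algorithm sets $Q^{(j+1)}=\Pi T^*Q^{(j)}$ if $k$ divides $j$, and $Q^{(j+1)}=\Pi T^\delta Q^{(j)}$ otherwise. The case $k=1$ is FQI (Ernst et al., 2005).

## 3. Regression as Diffusion

An averaging regressor turns value iteration into exact value iteration in another MDP (Gordon, 1995). Here this *surrogate MDP* has state set $\mathcal Z=\{[x]:x\in\mathbb R^d\}$, with reward and next state
$$\widehat r(z,a)=\Delta\,\mathbb E\,r_a(z+U),\qquad Z'=[\Phi_a(z+U)].$$
Its Bellman operators are $\Pi T^*$ and $\Pi T^\delta$. Hence $Q^{(J)}$ converges, along multiples $J$ of $k$, to the $k$-persistent optimal Q-function $\widehat Q_k$ of the surrogate. We write $\widehat V_k=\max_a\widehat Q_k(\cdot,a)$ and denote by $\pi_k$ any deterministic policy greedy for $\widehat Q_k([x],\cdot)$. All results hold for every way of breaking ties.

**Definition 3.1 (Diffusion coefficient).** We set
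$$D=\frac{w^2}{\max\{w,\Delta\}}\quad\text{for the histogram},\qquad D=\frac{w^2}{\Delta}\quad\text{for the kernel}.$$

In both cases $w\le\sqrt D$. The next lemma says that the surrogate follows the true dynamics with added noise of variance at most $D$ per unit time.

**Lemma 3.1.** *For all $z,\bar z\in\mathcal Z$ and $a\in\mathcal A$:*

1. *$\widehat r(\cdot,a)$ is $\Delta$-Lipschitz, and $|\widehat r(z,a)-\Delta r_a(z)|\le C\Delta w$.*
2. *$Z'=\Phi_a(z)+\xi+\zeta$, where $\mathbb E\xi=0$, $\mathbb E\xi_l^2\le D\Delta$ for each coordinate $l$, and $\mathbb E|\zeta|\le C\Delta w$.*
3. *Successors generated with the same $U$ satisfy $\mathbb E|Z'-\bar Z'|\le e^{L\Delta}|z-\bar z|+C\Delta w$.*

*Consequently, under any fixed action sequence, the true path $x_t$ and the surrogate path $Z_t$ with $Z_0=[x_0]$ satisfy*
$$\mathbb E|Z_t-x_t|\le Ce^{Lt\Delta}\big(w(1+t\Delta)+\sqrt{Dt\Delta}\big).\tag{1}$$

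## 4. Bounding the Loss of PFQI

We begin with the guarantee and then show that neither of its terms can be improved.

**Theorem 4.1 (Upper bound).** *For every system and every $k$ with $h=k\Delta\le1$,*
$$\mathcal L(\pi_k,k)\le C\Big((k-1)\Delta+\min\{1,\sqrt{D/h}\}\Big).$$

**Theorem 4.2 (Lower bound).** *Let $k_0\ge1$ with $h_0=k_0\Delta\le1$. There is a system such that, for all $k,k'\ge1$,*
$$\mathcal L(\pi_k,k')\ge\begin{cases}c\min\{1,\sqrt{D/h_0}\}&\text{if }k\le k_0,\\ c\,h_0&\text{if }k>k_0.\end{cases}$$
*For the histogram, the loss in the first case occurs on a set of initial states of volume $1/12$.*

The term $\sqrt{D/h}$ has a simple origin. Suppose the agent is at the bottom of a narrow valley of the value function. The surrogate predicts that noise will lift it by about $\sqrt{Dh}$ before the next decision, and the greedy policy accepts a comparable cost to obtain this gain. The true system has no noise, so the agent stays at the bottom and pays again. There are about $1/h$ such decisions within the effective horizon.

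### 4.1. The Optimal Persistence

**Corollary 4.1 (Cube-root law).** *For $k\Delta\le1$,*
$$\sup_{\rm systems}\mathcal L(\pi_k,k)\asymp(k-1)\Delta+\min\{1,\sqrt{D/(k\Delta)}\}.$$
*Moreover,*
$$\inf_k\sup_{\rm systems}\mathcal L(\pi_k,k)\;\asymp\;\sup_{\rm systems}\inf_{k,k'}\mathcal L(\pi_k,k')\;\asymp\;\min\{1,D^{1/3},\sqrt{D/\Delta}\},$$
*and this order is attained by $k^*=\max\{1,\lfloor\min\{1,D^{1/3}\}/\Delta\rfloor\}$.*

The corollary has four consequences.

i) Persistence improves the order of the loss exactly when $\Delta\ll D^{1/3}\ll1$. With a kernel and $\Delta\le w^2$, every persistence loses a constant.

ii) An oracle that selects the persistence for each system cannot improve the worst-case order.

iii) Metelli et al. (2020, Section 9) observe that executing $\pi_k$ at a smaller persistence sometimes helps. This does not improve the worst-case order either.

iv) Reusing one-step data has a polynomial price. FQI on transitions collected in $\mathcal M_k$ regresses once per decision and loses $O(h+w/h)$, which is $O(\sqrt w)$ for $h\asymp\sqrt w$ (Appendix A.2). For $\Delta\le w$, PFQI cannot go below order $w^{1/3}$. This separates the two procedures compared empirically in their Appendix E.1.

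### 4.2. Irregular Trees

The barrier does not depend on an aligned grid or on uniform sampling. For a general partition, $\Pi$ averages over each cell under the sampling distribution, and the surrogate is again an MDP on cells.

**Theorem 4.3.** *Let $\kappa\ge1$. Take any partition of $[0,1)^d$ into half-open axis-parallel boxes with sides in $[w,\kappa w]$. Suppose that, given the cell and the action, the sampling density is within a factor $\kappa$ of the uniform one. If $\Delta\le w/(2\kappa)$ and $h=k\Delta\le1$, then some system has*
$$\mathcal L(\pi_k,k)\ge c\Big((k-1)\Delta+\min\{1,\sqrt{w/h}\}\Big).$$
*Here $c$ and $w_0$ also depend on $\kappa$. The right side is at least of order $w^{1/3}$.*

**Remark 4.1 (Finite batches).** Fix a partition, a system and $k$. The surrogate built from an i.i.d. batch converges almost surely to ours. There are finitely many cell–action pairs, so every empirically greedy action is eventually greedy for $\widehat Q_k$. The bounds of this section for partitions therefore hold almost surely for all sufficiently large batches.

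## 5. Beyond Greedy Policies

We now ask how much of the loss is caused by acting greedily. A *read-out* is any rule that maps the whole family $(\widehat Q_k)_{k\ge1}$ to a deterministic stationary policy and an execution persistence. It may depend on the regressor and on $\Delta,L,\lambda$.

**Theorem 5.1.** *Every read-out has loss at least $c\min\{1,\sqrt D\}$ on some system. Conversely, let*
$$K=\frac{\Delta}{1-\gamma e^{L\Delta}},\qquad\psi(x)=\sum_{l=1}^d\sqrt{x_l^2+D},\qquad z(x)\in\operatorname*{arg\,max}_{z\in\mathcal Z}\big\{\widehat V_1(z)-K\psi(x-z)\big\}.$$
*The policy $x\mapsto\pi_1(z(x))$, executed at persistence 1, has loss at most $C\min\{1,\sqrt D\}$ on every system.*

Thus the exponent can be raised from $1/3$ to $1/2$ without new data, and no read-out raises it further. The policy that attains $1/2$ adapts a classical aiming construction (Section 7).

## 6. Persistence Selection

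Metelli et al. (2020, Section 6) choose $k$ by maximizing an index. With unlimited data, initial distribution $\rho$ and sampling distribution $\nu$, it reads
$$B_k=\int\max_aQ^{(J)}(x,a)\,\rho(dx)-\frac{\|Q^{(J+k)}-Q^{(J)}\|_{1,\nu}}{1-\gamma^k}.$$
The residual is estimated with the regressor used for learning. When that regressor is fixed, the index cannot detect the diffusion.

**Proposition 6.1.** *In the limit $J\to\infty$, every system satisfies $B_1\ge B_k$ for all $k$. Moreover, for the histogram with $\Delta\le w$ and uniform $\rho$, there is a system on which:*

1. *$\pi_1$ has $\rho$-average loss at least $c$;*
2. *every $k$ with $k\Delta\ge Cw$ has $\mathcal L(\pi_k,k)=0$, and yet $B_k<B_1$.*

Their experiments refit randomized trees at each iteration, a case this proposition does not cover.

## 7. Related Works

**Action repetition.** Besides Metelli et al. (2020), the closest work is by Kalyanakrishnan et al. (2021). They give a tight bound on the optimal value lost through repetition, and show that a shorter horizon can offset this loss. Our bounds concern the policy that PFQI learns, including the errors produced by its regressor. We know of no earlier matching bounds for that policy.

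**Aggregation and discretization.** Van Roy (2006) bounds the loss of value iteration with state aggregation in general MDPs. Pareigis (1997) stresses the ratio between the time and space discretizations. Bayraktar and Kara (2023) bound the loss of quantized Q-learning for diffusions, with a quantization term of order $w/\Delta$ that requires cells smaller than the sampling step.

The Markov chain view of numerical diffusion is standard (Kushner and Dupuis, 2001; Delarue and Lagoutière, 2011), as are square-root errors for *value functions* (Crandall and Lions, 1984). Dupuis and Szpiro (2001) prove convergence of the computed feedback in regions of smoothness, for a structured class of problems. Theorem 4.2 shows that, for Lipschitz systems, the greedy policy can be far less accurate than the value function.

**Sampled feedback.** Sontag (1999) makes discontinuous feedback robust to measurement errors by keeping the sampling time from being too small. Lemma A.1 uses sum-up rounding (Sager et al., 2012). The upper half of Theorem 5.1 adapts extremal and proximal aiming (Krasovskii and Subbotin, 1988; Clarke et al., 1997). Averboukh (2016) obtains square-root guarantees in this way, for strategies with memory guided by a Markov model. The lower half uses potential-based shaping (Ng et al., 1999) in the surrogate.

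## 8. Open Questions

**Small batches.** Our bounds isolate the error that more data cannot remove. The sharp joint choice of $w$ and $k$ for a given batch size remains open.

**Adaptive regressors.** A tree refitted at each iteration could follow the flow and diffuse less. Our lower bounds do not apply to such trees or to higher-order regressors. We also have no matching upper bound for the irregular partitions of Theorem 4.3.

**Noisy systems.** Real noise supplies some of the gain that the surrogate predicts. We expect it to lower the optimal persistence, but we have not proved this.

## 9. Discussion and Conclusions

With a fixed averaging regressor, PFQI plans in a system that contains artificial noise of intensity $D$. Persistence helps by limiting how often the greedy policy can pay for that noise. Balancing this effect against the cost of holding actions gives a control step and a loss of order $D^{1/3}$ at high base frequency. No selection rule or change of execution persistence improves this order, and no read-out of the same Q-functions improves on $D^{1/2}$.

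## References

- Averboukh, Y. Approximate solutions of continuous-time stochastic games. arXiv:1602.04785, 2016.
- Bayraktar, E. and Kara, A. D. Approximate Q-learning for controlled diffusion processes and its near optimality. arXiv:2203.07499, 2023.
- Clarke, F., Ledyaev, Y., Sontag, E., and Subbotin, A. Asymptotic controllability implies feedback stabilization. *IEEE Trans. Autom. Control*, 1997.
- Crandall, M. and Lions, P.-L. Two approximations of solutions of Hamilton–Jacobi equations. *Math. Comp.*, 1984.
- Delarue, F. and Lagoutière, F. Probabilistic analysis of the upwind scheme for transport equations. *Arch. Ration. Mech. Anal.*, 2011.
- Dupuis, P. and Szpiro, A. Convergence of the optimal feedback policies in a numerical method for a class of deterministic optimal control problems. *SIAM J. Control Optim.*, 2001.
- Ernst, D., Geurts, P., and Wehenkel, L. Tree-based batch mode reinforcement learning. *JMLR*, 2005.
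- Gordon, G. Stable function approximation in dynamic programming. *ICML*, 1995.
- Kalyanakrishnan, S. et al. An analysis of frame-skipping in reinforcement learning. arXiv:2102.03718, 2021.
- Krasovskii, N. and Subbotin, A. *Game-Theoretical Control Problems*. Springer, 1988.
- Kushner, H. and Dupuis, P. *Numerical Methods for Stochastic Control Problems in Continuous Time*. Springer, 2001.
- Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- Metelli, A. M., Mazzolini, F., Bisi, L., Sabbioni, L., and Restelli, M. Control frequency adaptation via action persistence in batch reinforcement learning. *ICML*, 2020.
- Ng, A., Harada, D., and Russell, S. Policy invariance under reward transformations. *ICML*, 1999.
- Pareigis, S. Adaptive choice of grid and time in reinforcement learning. *NIPS*, 1997.
- Sager, S., Bock, H. G., and Diehl, M. The integer approximation error in mixed-integer optimal control. *Math. Program.*, 2012.
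- Sontag, E. Clocks and insensitivity to small measurement errors. *ESAIM: COCV*, 1999.
- Tallec, C., Blier, L., and Ollivier, Y. Making deep Q-learning methods robust to time discretization. *ICML*, 2019.
- Van Roy, B. Performance loss bounds for approximate value iteration with state aggregation. *Math. Oper. Res.*, 2006.

## A. Proofs and Derivations

Let $H=\Delta/(1-\gamma)$ be the return of a unit reward rate, so $1/\lambda\le H\le C$. The constant $K$ of Theorem 5.1 satisfies $K\le C$ and $\Delta+\gamma e^{L\Delta}K=K$. The displacement $u_a(x)=\Phi_a(x)-x$ satisfies $|u_a|\le\Delta$ and, by Grönwall's inequality, is $(e^{L\Delta}-1)$-Lipschitz.

In the constructions, $\theta\in(0,1]$ is a sufficiently small constant, and unused actions duplicate the last listed action.

### A.1. Proofs of Section 3

**Proof of Lemma 3.1.** Item 1 follows from $\mathbb E|U|\le dw$ and the Lipschitz continuity of $r_a$.

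Note that $Z'=z+[U+u_a(z+U)]$. Define
$$Z''=z+[U+u_a(z)],\qquad\xi=Z''-\Phi_a(z),\qquad\zeta=Z'-Z''.$$
For both regressors, $s\mapsto[U_l+s]$ is nondecreasing and has mean $s$. Hence $\mathbb E\xi=0$, and for deterministic vectors $u,\bar u$,
$$\mathbb E\big|[U+u]-[U+\bar u]\big|=|u-\bar u|.\tag{2}$$

For the kernel, $\xi=U$, so $\mathbb E\xi_l^2=w^2=D\Delta$. Also $\mathbb E|\zeta|\le(e^{L\Delta}-1)dw$.

For the histogram, $\mathbb E\xi_l^2=w^2q(1-q)$, where $q$ is the fractional part of $|u_a(z)_l|/w$. This is at most $w\min\{w,\Delta\}=D\Delta$. Put $\epsilon=(e^{L\Delta}-1)dw$. Both $Z'_l$ and $Z''_l$ lie between the two numbers $z_l+[U_l+u_a(z)_l\pm\epsilon]$, so $\mathbb E|\zeta|\le2d\epsilon$. This proves item 2.

Item 3 follows from (2) and the bound on $\zeta$.

Finally, let $E_t=\mathbb E|Z_t-x_t|$. The variables $\xi$ along the path are martingale differences, so summing item 2 gives
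$$E_t\le dw+d\sqrt{Dt\Delta}+Ct\Delta w+(e^{L\Delta}-1)\sum_{i<t}E_i.$$
The discrete Grönwall inequality yields (1). ∎

### A.2. Proofs of Section 4

**Lemma A.1.** *$V^*-V_k^*\le C(k-1)\Delta$.*

*Proof.* We may assume $k\ge2$, so $h\le2(k-1)\Delta$. View an optimal base action sequence as a signal $\alpha(s)$ in continuous time, with path $x(s)$. We build a $k$-persistent signal $\bar\alpha$, with path $\bar x$ from the same state. Let
$$E_a(s)=\int_0^s\big(\mathbf 1\{\alpha=a\}-\mathbf 1\{\bar\alpha=a\}\big).$$
At each multiple of $h$, let $\bar\alpha$ choose an action with the largest $E_a$. Since $\sum_aE_a=0$, this value is nonnegative. It falls by at most $h$ during the period, and the other values do not fall. Thus $-h\le E_a\le|\mathcal A|h$ at all times.

We have
$$x(s)-\bar x(s)=\int_0^s\big(f_{\bar\alpha}(x)-f_{\bar\alpha}(\bar x)\big)+\sum_a\int_0^sf_a(x)\,dE_a.$$
Integration by parts bounds the last sum by $Ch(1+s)$. Therefore $|x(s)-\bar x(s)|\le Ch(1+s)e^{Ls}$.

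Each discrete return is within $C\Delta$ of the corresponding integral of $e^{-\lambda s}r$. The two integrals differ by at most
$$\int_0^\infty e^{-\lambda s}|x-\bar x|\,ds+\sum_a\Big|\int_0^\infty e^{-\lambda s}r_a(x)\,dE_a\Big|\le Ch,$$
by $L<\lambda$ and another integration by parts. ∎

**Proof of Theorem 4.1.** Consider the property
$$|Q(z,a)-Q(\bar z,a)|\le K|z-\bar z|+K'w\quad\text{for all }z,\bar z,a.$$
By items 1 and 3 of Lemma 3.1, both surrogate operators preserve it provided $\gamma(CK\Delta+K')\le K'$. This holds for $K'=CKH$. Iterating from zero shows that $\widehat Q_k$, and hence $\widehat V_k$, has the property.

Hold action $a$ from $x_0=x$ and $Z_0=[x]$. Then
$$\widehat Q_k([x],a)=\mathbb E\Big[\sum_{i<k}\gamma^i\widehat r(Z_i,a)+\gamma^k\widehat V_k(Z_k)\Big],\qquad (T_k^*\widehat Q_k)(x,a)=\sum_{i<k}\gamma^i\Delta r_a(x_i)+\gamma^k\widehat V_k([x_k]).$$
By (1), these differ by at most $\epsilon=C(w+\sqrt{Dh})$.

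Since $\pi_k$ is greedy, $\epsilon$ also bounds the residual of $\widehat Q_k$ for the evaluation operator of $\pi_k$ in $\mathcal M_k$. Both operators are $\gamma^k$-contractions, so
$$V_k^*-V_k^{\pi_k}\le\frac{2\epsilon}{1-\gamma^k}\le C\,\frac{w+\sqrt{Dh}}h.$$
We have $w\le\sqrt{Dh}$, except for the histogram with $h<w$. In that case $D/h>1$, and the trivial bound $2H$ suffices. Combining with this trivial bound and Lemma A.1 proves the theorem. ∎

For the lower bounds, *rest* always denotes an action with zero velocity.

**Lemma A.2 (Trap).** *Consider a partition regressor and a set of states $\Gamma$. Suppose the reward rate $G\ge0$ of rest vanishes on every cell meeting $\Gamma$, and write $\widehat G$ for its cell averages. Let another action, drift, have reward rate $-\eta<0$. Suppose there are a multiple $t$ of $k$ and a number $m$ such that drifting from any cell meeting $\Gamma$ gives*
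$$\mathbb E\,\widehat G(Z_t)\ge m,\qquad\text{with}\quad\eta t\Delta<\gamma^tHm.$$
*Then $\pi_k$ does not rest at any point of $\Gamma$.*

*Proof.* Rest keeps every cell fixed in the surrogate. From a cell $z$ meeting $\Gamma$, drifting for $t$ steps and then resting shows that $\widehat V_k(z)\ge-\eta t\Delta+\gamma^tHm>0$. Hence $\widehat Q_k(z,\text{rest})=\gamma^k\widehat V_k(z)<\widehat V_k(z)$. ∎

**Proof of Theorem 4.2.** Let $y=x_2-x_1$ for the histogram and $y=x_2$ for the kernel.

*Step 1: an action that pays only when used briefly.* Set
$$n=\lceil k_0/2\rceil,\qquad v_0=\frac{\min\{L,1\}}{16},\qquad\ell=v_0n\Delta,\qquad\eta'=\frac32\,\frac{\ell\gamma^{2n}}{1-\gamma^{2n}}.$$
Then $\ell\asymp h_0$, $\ell\le1/16$, and $c\le\eta'\le3v_0/(4\lambda)\le1$. Define
$$b(y)=\big(\ell-\operatorname{dist}(y,\tfrac12+\ell+\mathbb Z)\big)^+,\qquad\beta(y)=\min\big\{v_0,\;L(\operatorname{dist}(y,\mathbb Z)-\tfrac14)^+\big\}.$$
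Modulo 1, the bump $b$ is supported in $[1/2,5/8]$, where $\beta=v_0$.

The action *climb* has velocity $\beta(y)e_2$. In $n$ steps it takes $y=1/2$, where $b=0$, to $y=1/2+\ell$, where $b=\ell$. It does not move states with $\operatorname{dist}(y,\mathbb Z)\le1/4$.

Every $k>k_0$ satisfies $k\ge2n$, so
$$-\eta'H(1-\gamma^k)+\gamma^kH\ell<0.\tag{3}$$
On the other hand, $\eta'(1-\gamma^n)=\frac32\ell\gamma^{2n}/(1+\gamma^n)\le\frac34\ell\gamma^n$, so
$$-\eta'H(1-\gamma^n)+\gamma^nH\ell\ge\tfrac14\gamma^nH\ell\ge ch_0.\tag{4}$$

*Step 2: the histogram.* We may assume $h_0\ge w/2$. Otherwise replace $k_0$ by $\lfloor w/\Delta\rfloor$. The resulting system loses at least $c$ up to the new threshold and at least $cw$ beyond it, which implies the claim.

Put $p=\frac12\min\{1,\Delta/w\}$, and give drift the velocity $(pw/\Delta)(e_1+e_2)$. Drift preserves $y$ in the true system. In the surrogate, each step changes $y$ by $w$ times the difference of two independent Bernoulli($p$) variables. The characteristic function of this change at $2\pi j$ is
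$$\chi=1-4p(1-p)\sin^2(\pi jw).$$
Since $2pw^2=D\Delta$, for $jw\le1/2$ we have
$$4j^2D\Delta\le1-\chi\le2\pi^2j^2D\Delta.\tag{5}$$

Let $N\ge k_0$ be the least integer with $\sigma:=\sqrt{DN\Delta}\ge72w$. Because $w^2/D=\max\{w,\Delta\}\le2h_0$, we have $N\Delta\asymp h_0$ and $\sigma\asymp\sqrt{Dh_0}$. As $D\le w$, this gives $\sigma\le Ch_0$, and $\sigma\le1$ for small $w_0$.

Let $j$ be the least even integer with $j\ge1/\sigma$, so that $j\le3/\sigma\le1/(24w)$. Define
$$g(y)=\frac{\theta}{3\pi j}\Big(\frac12-\cos2\pi jy\Big)^+.$$
This function is 1-Lipschitz, and $g\le\theta\sigma\le\ell$ for small $\theta$. Set $m=\theta/(12\pi j)$ and
$$\eta=\min\Big\{1,\frac{\gamma^{2N}Hm}{4N\Delta}\Big\}\ge c\min\{1,\sqrt{D/h_0}\}.$$
The reward rates are $G=\max\{g,b\}$ for rest, $-\eta$ for drift, and $-\eta'$ for climb.

Suppose $k\le k_0$. Let
$$\Gamma=\Big\{x:\operatorname{dist}(y,\mathbb Z)\le\tfrac14,\ \operatorname{dist}(y,j^{-1}\mathbb Z)\le\tfrac1{12j}\Big\},$$
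a set of volume $1/12$. Within a cell, $y$ varies by at most $2w\le1/(12j)$, so $G$ vanishes on all cells meeting $\Gamma$.

Choose a multiple $t$ of $k$ in $[N,2N]$. By (5), $\chi^t\le e^{-4j^2\sigma^2}<1/4$. Therefore, under drift,
$$\mathbb E\,\widehat G(Z_t)\ge\frac\theta{3\pi j}\Big(\frac12-\chi^t\Big)\ge m.$$
By Lemma A.2, $\pi_k$ never rests on $\Gamma$. All three flows preserve $\Gamma$, so at any execution persistence the return from $\Gamma$ is at most $-H\min\{\eta,\eta'\}$. Resting earns zero, which proves the first case.

Suppose $k>k_0$. All reward rates are at most $\ell$, so (3) gives $\widehat Q_k(\cdot,\text{climb})<0\le\widehat Q_k(\cdot,\text{rest})$. Thus $\pi_k$ never climbs. Started at $y=1/2$, it keeps $y=1/2$, where $G=0$ because $j$ is even. Its return is at most zero, whereas climbing for $n$ steps and then resting earns at least $ch_0$ by (4).

*Step 3: the kernel.* Set
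$$g(x_1)=\operatorname{dist}(x_1,\mathbb Z),\qquad v=\theta\min\{1,\sqrt{D/h_0}\},\qquad\eta=\frac{e^{-2\lambda}v}{4\lambda},$$
with $\theta$ small enough that $v\le1/4$ and $\eta\le1$. The actions are as follows.

| Action | Velocity | Reward rate |
|---|---|---|
| rest | $0$ | $g(x_1)+b(x_2)$ |
| drift$_\pm$ | $\pm ve_1$ | $g(x_1)-\eta$ |
| climb | $\beta(x_2)e_2$ | $g(x_1)-\eta'$ |

No velocity depends on $x_1$, and reflection in $x_1$ exchanges the two drifts. Induction on the Bellman iterates shows that $\widehat V_k$ is even and $H$-Lipschitz in $x_1$.

Let $S_i$ be a sum of $i$ independent copies of $U$. Its first coordinate has a symmetric log-concave density $p_i$, since convolution preserves both properties. A log-concave density of unit variance on $\mathbb R$ is at most 1 (Lovász and Vempala, 2007, Lemma 5.5). Hence $p_i\le1/(w\sqrt i)$, and unimodality gives $\|p_i(\cdot-s)-p_i\|_1\le2|s|/(w\sqrt i)$.

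Let $F$ be even and $\Lambda$-Lipschitz in $x_1$. The derivative of $s\mapsto\mathbb EF(S_i+se_1)$ vanishes at zero, so it is at most $2\Lambda|s|/(w\sqrt i)$ in absolute value. Thus
$$\mathbb EF(S_i+se_1)-\mathbb EF(S_i)\le\frac{\Lambda s^2}{w\sqrt i}.\tag{6}$$

Suppose $k\le k_0$. Apply (6) to each reward and to the terminal value, and use $b\ge0$:
$$\begin{aligned}\widehat Q_k(0,\text{drift}_\pm)-\widehat Q_k(0,\text{rest})&\le-\eta e^{-\lambda}h+\Delta\sum_{i<k}\frac{(vi\Delta)^2}{w\sqrt{i+1}}+\frac{Hv^2h^2}{w\sqrt k}\\&\le h\Big(-\eta e^{-\lambda}+(1+H)v^2\sqrt{h/D}\Big).\end{aligned}$$
Since $v\sqrt{h/D}\le\theta$ and $\eta\asymp v$, this is negative for small $\theta$. So $\pi_k$ rests or climbs at $0$. In either case the state stays at $0$ and the return is at most zero.

Drifting for $\lceil1/\Delta\rceil$ steps reaches $x_1\in[v,1/2]$. Resting afterwards gives a total return of at least $-2\eta+e^{-2\lambda}Hv\ge2\eta$. This proves the first case.

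Suppose $k>k_0$. Let $\widehat V_k^0$ be the surrogate value with $b$ removed. It depends only on $x_1$, and $\widehat V_k^0\le\widehat V_k\le\widehat V_k^0+H\ell$. Rest and climb give the first coordinate the same law. Hence $\widehat Q_k(\cdot,\text{climb})-\widehat Q_k(\cdot,\text{rest})$ is at most the left side of (3), and $\pi_k$ never climbs. From $x_1=x_2=1/2$ it earns at most $H/2$. By (4), the optimum is at least $H/2+ch_0$. ∎

**Proof of Corollary 4.1.** For the first claim, combine Theorem 4.1 with Theorem 4.2 at $k_0=k$ and, if $k\ge2$, at $k_0=k-1$.

For the second, apply Theorem 4.1 at $k^*$ and Theorem 4.2 at $k_0=k^*$. Put $\tau=\min\{1,D^{1/3}\}$. If $\Delta\le\tau$, then $k^*\Delta\in[\tau/2,\tau]$, and both theorems give order $\tau\le\sqrt{D/\Delta}$. If $\Delta>\tau$, then $k^*=1$ and $\sqrt{D/\Delta}<\tau<\Delta$, and both give order $\sqrt{D/\Delta}$.

To obtain consequence iv), note that $\mathcal M_k$ is the base MDP, with step $h$, of the system with reward rates $k^{-1}\sum_{i<k}\gamma^ir_a\circ\Phi_a^i$. These are bounded by 1 and are 1-Lipschitz, because $\gamma e^{L\Delta}<1$. Theorem 4.1 with step $h$ and persistence 1 bounds the loss against $V_k^*$ by $Cw/h$. Lemma A.1 adds $Ch$. ∎

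**Proof of Theorem 4.3.** It suffices to obtain each of the two terms on some system.

For the first term, let $k\ge2$ and use Step 1 above with $k_0=k-1$ and $y=x_2$. Take the actions rest, with rate $b$, and climb, with rate $-\eta'$. For any partition, (3) shows that $\pi_k$ always rests, and (4) gives the loss $c(k-1)\Delta$.

For the second term we use only rest and drift. In each case below, $k$ drift steps preserve $\Gamma$, and we find $t$ and $m$ for Lemma A.2 with $t\Delta\le C$. The choice $\eta=\min\{1,\gamma^tHm/(2t\Delta)\}$ then makes $\pi_k$ drift forever from $\Gamma$, with loss at least $c\min\{1,m/(t\Delta)\}$.

Write $q=\kappa\Delta/w\le1/2$. Let $K_0\ge1$ be a constant, fixed in Case 1.

*Case 1: $h\ge K_0w$.* Let $j=\lceil1/h\rceil$, and give drift the velocity $e_1/(jh)$, whose speed lies in $[1/2,1]$. Set
$$\Gamma=\{x:x_1\in j^{-1}\mathbb Z\},\qquad G(x)=\big(\operatorname{dist}(x_1,j^{-1}\mathbb Z)-\kappa w\big)^+.$$
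Let $X_i$ be the first coordinate of the lower corner of the cell occupied at step $i$, lifted to $\mathbb R$. At each step the surrogate leaves its cell with probability between $\Delta/(2\kappa^2w)$ and $q$. The displacement is shorter than every side, so the new cell begins where the old one ends. Each jump therefore increases $X_i$ by an amount in $[w,\kappa w]$.

In particular $\mathbb E(X_k-X_0)\le\kappa^2h$. With $R=4\kappa^2h$, Markov's inequality gives $\mathbb P(X_k>X_0+R)\le1/4$.

For $s\ge\kappa w$, let $W_s$ be the closed $s$-neighborhood of $j^{-1}\mathbb Z$. Define the nondecreasing function
$$\varphi(u)=\operatorname{Leb}\big(W_{4s}\cap[X_0,X_0+R+w]\cap(-\infty,u]\big).$$
It satisfies $0\le\varphi\le8s((R+w)j+1)\le Cs$. On the event $\mathcal E=\{X_k\in W_{3s},\ X_k\le X_0+R\}$, a further jump increases $\varphi$ by at least $w$. Thus
$$\mathbb E\varphi(X_{k+1})-\mathbb E\varphi(X_k)\ge\frac{\Delta}{2\kappa^2}\,\mathbb P(\mathcal E).$$

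For the opposite bound, write the transition matrix as $(1-q)I+q\widetilde P$, with $\widetilde P$ stochastic. Let $F(i)$ be the expectation of $\varphi$ after $i$ steps of $\widetilde P$. It is nondecreasing and lies in $[0,Cs]$. With $Y\sim\operatorname{Bin}(k,q)$, telescoping and the standard bound $\max_i\mathbb P(Y=i)\le C/\sqrt{kq}$ give
$$\mathbb E\varphi(X_{k+1})-\mathbb E\varphi(X_k)=q\,\mathbb E[F(Y+1)-F(Y)]\le\frac{Csq}{\sqrt{kq}}\le\frac{Cs\Delta}{\sqrt{wh}}.$$

Take $s=\theta\sqrt{wh}$, with $\theta$ small enough that $\mathbb P(\mathcal E)\le1/4$. Take $K_0=(\kappa/\theta)^2$, which ensures $s\ge\kappa w$. With probability at least $1/2$ we have $X_k\notin W_{3s}$, and then $G\ge s$ on the whole cell. So $t=k$ and $m=s/2$ are valid, giving loss $c\sqrt{w/h}$.

*Case 2: $h<K_0w$.* Give drift the velocity $(e_1+e_2)/2$, and set
$$\Gamma=\{x:x_1-x_2\in\mathbb Z\},\qquad G(x)=\big(\operatorname{dist}(x_1-x_2,\mathbb Z)-2\kappa w\big)^+.$$
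The surrogate leaves its cell with probability at most $q$ per step. Call a step *good* if the sampled point is within $\Delta/2$ of the cell's upper face in coordinate 1 and within $w/4$ of its lower face in coordinate 2. A good step has probability at least $q'=\Delta/(8\kappa^3w)$.

In a good step, the first coordinate of the lower corner increases by an amount in $[w,\kappa w]$. The second changes by an amount in $[-\kappa w,w/2]$. Their difference therefore increases by an amount in $[w/2,2\kappa w]$.

Initially this difference is within $\kappa w$ of an integer. Let $M=\lceil10\kappa\rceil$. After $M$ good steps and no other jumps, $x_1-x_2$ lies in $[3\kappa w,1/2]$ modulo 1 throughout the cell, provided $w_0$ is small. There $G\ge\kappa w$.

Let $t$ be the least multiple of $k$ with $t\Delta\ge Mw$, so $t\Delta\le(M+K_0)w$. The event just described has probability at least
$$\binom tM(q')^M(1-q)^t\ge(8\kappa^3)^{-M}e^{-2\kappa(M+K_0)}.$$
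So $m=cw$ is valid, and the loss is at least $c$. ∎

### A.3. Proofs of Section 5

**Proof of Theorem 5.1.** *Lower bound.* Let $j=\lceil1/(8\sqrt D)\rceil$. Then $1/j\asymp\min\{1,\sqrt D\}$, $j^2D\ge1/64$, and $jw\le1/4$. We use the actions rest and drift, together with a function $\phi_0$ and numbers $\chi_a$.

- For the histogram, take the drift and the number $\chi$ of Step 2, at this frequency $j$. Set $\phi_0=\cos2\pi j(x_2-x_1)$, $\chi_{\rm rest}=1$ and $\chi_{\rm drift}=\chi$.
- For the kernel, give drift the velocity $e_1/(4j)$. Set $\phi_0=-\cos2\pi jx_1$ and $\chi_{\rm rest}=\chi_{\rm drift}=\chi:=\mathbb E\cos2\pi jU_1$.

In both cases,
$$\Pi\big((\Pi\phi_0)\circ\Phi_a\big)=\chi_a\Pi(\phi_0\circ\Phi_a).\tag{7}$$

We claim that $\mu:=(1-\chi)/\Delta\asymp j^2D$, so that $\mu\ge c$. For the histogram this is (5). For the kernel, $1-\chi\le2\pi^2j^2w^2$. The density bound and Chebyshev's inequality give $\mathbb P(w/4\le|U_1|\le2w)\ge1/4$. On that event $1-\cos2\pi jU_1\ge j^2w^2/2$, which proves the claim.

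Set $\phi=\theta\phi_0/(j\mu)$, and define the rewards by $\Delta r_a=\phi-\gamma\chi_a\,\phi\circ\Phi_a$. Equivalently,
$$r_a=\frac{1-\gamma\chi_a}\Delta\,\phi+\gamma\chi_a\,\frac{\phi-\phi\circ\Phi_a}\Delta.$$
The first coefficient is at most $\lambda+\mu$. The second term vanishes except for the kernel drift, where it is bounded by $\|\phi'\|_\infty/(4j)$ and has Lipschitz constant at most $\|\phi''\|_\infty/(4j)$. Thus $r_a$ is bounded by $C\theta$ and is $C\theta$-Lipschitz, so it is admissible for small $\theta$.

By (7), $Q(\cdot,a)=\Pi\phi$ is a fixed point of both surrogate operators. Hence $\widehat Q_k(\cdot,a)=\Pi\phi$ for every $k$ and $a$, however the actions are labeled. Label as rest the action that the read-out chooses at $0$, and label all others as drift. The resulting policy stays at $0$.

The return of any path telescopes to
$$\phi(x_0)+\sum_{t\ge0}\gamma^{t+1}(1-\chi_{a_t})\,\phi(x_{t+1}).$$
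For the histogram, drifting forever from $0$ therefore beats resting by $\gamma H\theta/j$. For the kernel, it wins by
$$\frac{\theta\Delta}{j}\sum_{t\ge1}\gamma^t\big(1-\cos(\pi t\Delta/2)\big)\ge\frac cj,$$
as the terms with $t\Delta\in[1,3]$ show.

*Upper bound.* The maximum defining $z=z(x)$ exists, because $\widehat V_1$ is bounded and continuous on $\mathcal Z$ and $\psi$ is coercive. Call its value $W(x)$, and let $a=\pi_1(z)$.

The function $\psi$ is 1-Lipschitz and dominates $|\cdot|$. By Jensen's inequality, for every real $s$,
$$\mathbb E\sqrt{(s-\xi_l)^2+D}\le\sqrt{s^2+D}+\tfrac12\Delta\sqrt D.$$
Lemma 3.1 and $w\le\sqrt D$ then give
$$\mathbb E\,\psi(\Phi_ax-Z')\le e^{L\Delta}\psi(x-z)+C\Delta\sqrt D,\qquad\Delta r_a(x)\ge\widehat r(z,a)-\Delta\psi(x-z)-C\Delta\sqrt D.$$
Also, $W(\Phi_ax)\ge\mathbb E[\widehat V_1(Z')-K\psi(\Phi_ax-Z')]$. Since $a$ is greedy at $z$,
$$\Delta r_a(x)+\gamma W(\Phi_ax)\ge\widehat V_1(z)-(\Delta+\gamma e^{L\Delta}K)\psi(x-z)-C\Delta\sqrt D=W(x)-C\Delta\sqrt D.$$
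Iterating shows that the return from $x$ is at least $W(x)-C\sqrt D$. Testing the maximum at $[x]$ gives $W(x)\ge\widehat V_1([x])-C\sqrt D$.

Finally, play an optimal action sequence of the true system in the surrogate. By (1) and $L<\lambda$, this gives $\widehat V_1([x])\ge V^*(x)-C\sqrt D$. The loss is also at most $2H$. ∎

### A.4. Proofs of Section 6

**Proof of Proposition 6.1.** As $J\to\infty$ along multiples of $k$, the residual tends to zero, so $B_k\to\int\widehat V_k\,d\rho$. All the $\widehat V_k$ come from the same surrogate MDP, whose unrestricted optimum is $\widehat V_1$. Hence $B_1\ge B_k$.

For the example, take the system of Step 2 with $k_0=\lfloor w/\Delta\rfloor$. Remove the bump $b$ and replace climb by drift. Then $\eta\ge c$ and $0\le g\le Cw$. Both actions preserve $y$, so always resting is optimal.

By Lemma A.2 and its proof, $\pi_1$ drifts forever from $\Gamma$, and $\widehat V_1>0$ there. Its average loss is at least $\eta H/12$.

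If $k\Delta\ge Cw$ with $C$ large enough, then $\gamma^k/(1-\gamma^k)\le1/(\lambda k\Delta)$ gives
$$\widehat Q_k(\cdot,\text{drift})\le-\eta H(1-\gamma^k)+\gamma^kH\max g<0\le\widehat Q_k(\cdot,\text{rest}).$$
So $\pi_k$ always rests and has zero loss. Moreover, $\widehat V_k=0<\widehat V_1$ on $\Gamma$, while $\widehat V_k\le\widehat V_1$ everywhere. Hence $B_k<B_1$. ∎
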